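# Learnability and Instance-Wise Sample Complexity of Stochastic Shortest Path with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a generative model are needed to compute an $\varepsilon$-optimal policy in a given stochastic shortest path (SSP) problem with non-negative costs. Existing bounds require a positive minimum cost or a known bound on the goal-reaching time, and some instances with zero costs cannot be learned at all. We answer the question for each instance. The threshold of attainable accuracies is exactly the distance between the largest and smallest non-negative solutions of the Bellman equation. We give a parameter-free, polynomial-time algorithm that attains every accuracy above this threshold and certifies its output. It uses at most $\widetilde O(SA)$ times as many samples as any certifying algorithm, even one designed for the instance at hand. The factor $SA$ is optimal, and a polynomial guarantee against non-certifying algorithms is NP-hard to achieve. Finally, we identify an effective horizon that is both necessary and sufficient on every instance.

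## 1. Introduction

In a discounted Markov decision process (DMDP), the sample complexity with a generative model is governed by a known horizon (Azar et al., 2013). An SSP problem prescribes no horizon. Tarbouriech et al. (2021) gave the first sample complexity bounds for it, using as a substitute the ratio $B_\star/c_{\min}$ of the largest optimal value to the smallest cost. They asked whether $c_{\min}$ is needed, and whether the sample complexity is even finite when $c_{\min}=0$. Chen et al. (2023) settled the worst case: the minimax rate is $\widetilde\Theta(B_\star^3SA/(c_{\min}\varepsilon^2))$, and there is an instance with $c_{\min}=0$ that no algorithm can learn. These results say little about a given problem, since one free action makes $B_\star/c_{\min}$ infinite. They do not tell us which instances are learnable, at what price, or what the true horizon is.

In this paper we answer these three questions with a single algorithm. We find the exact threshold of attainable accuracies (Thm. 1). We show that a condition number $\kappa$ of the instance determines the cost of certified learning, up to a logarithm and an unavoidable factor $SA$ (Thm. 2 and 4). We then show that the effective horizon is the sum of two times (Thm. 3). One is the time in which the *fastest* near-optimal strategy reaches the goal. The other is the time for which the *slowest* one can linger in states of non-negligible value.

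The main difficulty is that the usual simulation lemmas need a horizon as an input. We reverse the implication: if the optimal value is stable under small changes of the model, then a fast near-optimal policy must exist.

## 2. Preliminaries

**Stochastic shortest path.** An instance is $M=\langle\mathcal S,\mathcal A,g,p,c\rangle$, with $S$ states, $A$ actions, an absorbing cost-free goal $g\notin\mathcal S$, and costs $c(s,a)\in[0,1]$. A *model* $q$ assigns to each state-action pair a distribution $q_{s,a}$ on $\mathcal S'=\mathcal S\cup\{g\}$. The true model is $p$. Functions on $\mathcal S$ are extended by $0$ at $g$. We write $\mu F$ for the mean of $F$ under $\mu$, and $\|\cdot\|$ for the sup norm.

A *policy* is a map $\pi:\mathcal S\to\mathcal A$. It is *proper* if it reaches $g$ almost surely from every state. A *strategy* is a randomized, history-dependent rule with finite expected goal-reaching time. The expected cost and time to the goal in model $q$ are $V_q^\pi(s)$ and $T_q^\pi(s)$. The Bellman operator is
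$$\mathcal L_qV(s)=\min_a\{c(s,a)+q_{s,a}V\}.$$
We drop the subscript when $q=p$.

**Assumption 1.** The model $p$ is *admissible*, meaning that it has a proper policy.

**Lemma 1** (Bertsekas, 1995; Bertsekas and Yu, 2016). *In an admissible model with non-negative costs, some proper policy $\pi^\star$ is optimal among all strategies from every state. Its value $V^\star$ is the largest solution of $V=\mathcal LV$. The iterates $\mathcal L^k0$ increase to the smallest non-negative solution $V_\circ$, which is the optimal cost when reaching the goal is not required.*

We use the following quantities.

- $B_\star=\|V^\star\|$ is the range of the optimal value.
- $D=\max_s\min_\pi T^\pi(s)$ is the SSP-diameter.
- $\varepsilon_\circ=\|V^\star-V_\circ\|$ is the *Bellman gap*.

**Problem formulation.** The learner knows $c$, an accuracy $\varepsilon\in(0,1]$ and a confidence level $\delta\in(0,1/10]$. It adaptively draws samples from the distributions $p_{s,a}$ and decides when to stop.

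**Definition 1.** An algorithm is *sound* if, in every admissible model, the probability that it stops with a wrong output is at most $\delta$. An output $\pi$ is right if it is proper and $V^\pi\le V^\star+\varepsilon$. The *sample complexity* $N(\mathfrak A,M)$ is the least $N$ such that algorithm $\mathfrak A$ stops on $M$ within $N$ calls with probability at least $1-\delta$.

A sound algorithm may be designed for one instance and never stop on most others. Our lower bounds hold for such algorithms too.

**Definition 2.** A sound algorithm is *certifying* if it also returns vectors with $\|\overline v-\underline v\|\le\varepsilon$, and a right output must in addition satisfy $\underline v\le V^\star\le V^\pi\le\overline v$.

These are the policy certificates of Dann et al. (2019). The analysis of Tarbouriech et al. (2021) for positive costs also provides one, with their optimistic value as $\underline v$.

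## 3. A First Step: Simulation Lemmas without a Minimum Cost

We compare distributions by a variant of the squared Hellinger distance,
$$d(\mu,\mu')=1-\Big(\sum_y\sqrt{\mu(y)\mu'(y)}\Big)^2,\qquad \mathcal B_r(\mu)=\{\mu':d(\mu,\mu')\le r\}.$$
Let $\mathcal P_r$ be the set of models with $q_{s,a}\in\mathcal B_r(p_{s,a})$ at every pair. Let $V_r^+$ and $V_r^-$ be the component-wise supremum and infimum of $V_q^\star$ over admissible $q\in\mathcal P_r$.

**Definition 3** (Condition number).
$$\kappa(M,\varepsilon)=1\big/\sup\{r\ge0:\|V_r^+-V_r^-\|\le\varepsilon\}.$$

If $\varepsilon<B_\star$, then $\kappa\in[1,\infty]$ (App. C). Our first lemma says that stability forces a short horizon.

**Lemma 2.** *Let $0<t\le r<1$ and $\|V_r^+-V_r^-\|\le\varepsilon\le B_\star/4$. Let $q\in\mathcal P_{r-t}$ satisfy $q_{s,a}(g)>0$ at every pair. Then some policy $\pi$ has*
$$T_q^\pi\le\frac{2\varepsilon}{tB_\star},\qquad V_q^\pi\le V_r^+-\tfrac34tB_\star .$$

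The second goes in the other direction. It replaces $c_{\min}$ by a margin $\lambda$ in a Bellman inequality.

**Lemma 3.** *Let $\lambda>0$, $0<e\le b/4$ and $r\le\lambda e/(20b^2)$.*

*(a) Suppose $0\le F\le2b$ and $F(s)\ge c(s,\pi(s))+\lambda+p_{s,\pi(s)}F$ for all $s$. Then some $\widetilde F$ with $F\le\widetilde F\le F+4e$ satisfies*
$$\widetilde F(s)\ge c(s,\pi(s))+\lambda/2+q_{s,\pi(s)}\widetilde F\qquad\text{for all } s \text{ and all } q\in\mathcal P_r.$$

*(b) Suppose $0\le F\le b$, and $F(s)\le c(s,a)-\lambda+p_{s,a}F$ for all $a$ whenever $F(s)>0$. Then $V_r^-\ge F-2e$.*

## 4. Main Result

The algorithm encloses the optimal value between a pessimistic and an optimistic estimate. It doubles the sample size until the two are close.

> **Algorithm 1: BRACKET.** Input: $c,\varepsilon,\delta$. For $n=8,16,32,\dots$:
>
> 1. Bring the number of samples at every pair to $n$, and let $\widehat p$ be the empirical model.
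> 2. Set $r_n=\frac1n\log\frac{SAn^6}{\varepsilon\delta}$, $\ \nu_n=\varepsilon/n^2$ and $\alpha_n=\varepsilon/n^4$.
> 3. Solve
> $$\overline v(s)=\min_a\Big\{c(s,a)+\nu_n+(1-\alpha_n)\max_{\mu\in\mathcal B_{r_n}(\widehat p_{s,a})}\mu\overline v\Big\},\tag{1}$$
> $$\underline v(s)=\min_a\Big\{c(s,a)+(1-\alpha_n)\min_{\mu\in\mathcal B_{r_n}(\widehat p_{s,a})}\mu\underline v\Big\}.\tag{2}$$
> Let $\pi_n$ attain the minimum in (1).
> 4. If $\|\overline v-\underline v\|\le\varepsilon$, return $(\pi_n,\underline v,\overline v)$.

Both right-hand sides are monotone contractions, and a round takes time polynomial in $S,A,n,1/\varepsilon$ (App. B). Let $W_n^+$ and $W_n^-$ be the solutions of (1) and (2) when $\mathcal B_{r_n}(\widehat p_{s,a})$ is replaced by $\mathcal B_{8r_n}(p_{s,a})$. They are deterministic.

**Lemma 4.** *With probability at least $1-\delta$, the following hold in every round.*

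*(i) $W_n^-\le\underline v\le V^\star$ and $\overline v\le W_n^+$.*

*(ii) If $\|\overline v\|\le n$, then $\pi_n$ is proper and $V^{\pi_n}\le\overline v$.*

*Moreover, BRACKET is certifying.*

### 4.1 Which Instances Are Learnable

**Theorem 1.** *Let $M$ be any instance.*

*(a) If $\varepsilon<\varepsilon_\circ$, every sound algorithm stops on $M$ with probability at most $2\delta$.*

*(b) If $\varepsilon>\varepsilon_\circ$, BRACKET has finite sample complexity on $M$.*

*Furthermore, $\varepsilon_\circ=\max\{V^\star(s):s\in\mathcal S',\ V_\circ(s)=0\}$.*

Thus an SSP is learnable to every accuracy if and only if its Bellman equation has a unique non-negative solution. The only obstruction is a state from which one can idle forever for free but must pay to reach the goal.

**Proof sketch.** Adding an undetectably small probability of jumping to the goal lowers the optimal value to at most $V_\circ$. It barely changes the value of any proper policy. Conversely, $W_n^+$ and $W_n^-$ are asymptotically confined between $V_\circ$ and $V^\star$. See App. D.

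### 4.2 The Sample Complexity of Each Instance

**Theorem 2.** *Let $M$ be any instance, let $\varepsilon\le B_\star/4$, and write $\kappa=\kappa(M,\varepsilon)$.*

*(a) BRACKET satisfies*
$$N(\mathrm{BRACKET},M)=O\Big(SA\,\kappa\log\frac{SA\kappa}{\varepsilon\delta}\Big).$$

*(b) Every certifying algorithm $\mathfrak A$ has $N(\mathfrak A,M)\ge\kappa/9$.*

*(c) Let $M'$ be $M$ with each action replaced by $2S$ identical copies. Then $\kappa(M',\varepsilon)=\kappa$, and every sound algorithm, certifying or not, has $N(\mathfrak A,M')\ge\kappa/9$.*

So if some certifying algorithm solves $M$ with $N$ calls, BRACKET solves it with $\widetilde O(N)$ calls per pair. Duplicating actions changes no value, gap, variance or hitting time. By (c), dropping the certificate therefore cannot give a bound in those quantities that beats $\kappa$, beyond factors of $S$ and $A$.

**Proof sketch.** For (b), two models statistically close to $p$ have optimal values that no single certificate covers. For (a), Lem. 4 reduces the problem to bounding $W_n^+-W_n^-$. The cost perturbation $\nu_n$ could accumulate without limit, but Lem. 2 bounds the time over which it accumulates. The margin $\frac34tB_\star$ in that lemma then absorbs it. This is why both bounds hold at the same $\varepsilon$, which matters because $\kappa$ is infinite below $\varepsilon_\circ$. See App. E.

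### 4.3 The Effective Horizon and Restricted Optimality

Let $\Pi_\varepsilon(s)$ be the set of strategies with $V^\pi(s)\le V^\star(s)+\varepsilon$. Define
$$T_\varepsilon=\max_s\inf_{\pi\in\Pi_\varepsilon(s)}T^\pi(s),\qquad 
L_\varepsilon=\max_s\sup_{\pi\in\Pi_\varepsilon(s)}\mathbb E^\pi_s\sum_{t\ge0}\mathbf 1\{V^\star(s_t)>\varepsilon\},$$
and let $H_\varepsilon=T_\varepsilon+L_\varepsilon$ be the *effective horizon*.

**Theorem 3.** *(a) For every instance and every $\varepsilon\le B_\star/4$,*
$$\frac{H_{2\varepsilon}}5\ \le\ \kappa(M,\varepsilon)\ \le\ 2000\,\frac{H_{\varepsilon/10}\,B_\star^2}{\varepsilon^2}.$$

*(b) For $T\ge D$, let $V_T(s)$ be the infimum of $V^\pi(s)$ over strategies with $T^\pi(s)\le T$. On the event of Lem. 4, the following holds for all $T$ with $\varepsilon\le\|V_T\|$. In every round with $r_n\le\varepsilon^2/(4000\,T\|V_T\|^2)$, the policy $\pi_n$ is proper and $V^{\pi_n}\le V_T+\varepsilon$.*

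In particular, BRACKET stops after $\widetilde O(H_{\varepsilon/10}B_\star^2SA/\varepsilon^2)$ calls. Part (b) holds even on unlearnable instances. With $T=2T_\varepsilon$, it shows that $T_\varepsilon$ suffices to *find* a $2\varepsilon$-optimal policy. The lingering time $L_\varepsilon$ is paid only to know when to stop.

**Proof sketch.** The upper bounds apply Lem. 3 to two auxiliary problems, in which each step is taxed or subsidized. The lower bound combines Lem. 2 with the fact that a lingering strategy profits from rare jumps to the goal. See App. F.

### 4.4 Limits of Instance Optimality

Neither the factor $SA$ nor the restriction to certifying competitors can be removed.

**Theorem 4.** *Let $\delta=1/10$.*

*(a) Let $S,A\ge3$ and $\varepsilon=1/4$. For every sound $\mathfrak A$ there are an instance $M$ with $B_\star=1$ and a certifying $\mathfrak A'$ such that $N(\mathfrak A',M)<\infty$ and $N(\mathfrak A,M)=\Omega(SA)\cdot N(\mathfrak A',M)$.*

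*(b) Suppose a sound algorithm runs in time polynomial in $S$, $A$, $1/\varepsilon$ and its number of calls. Suppose its sample complexity on every $M$ is polynomial in $S$, $A$, $1/\varepsilon$ and $\inf_{\mathfrak A'\text{ sound}}N(\mathfrak A',M)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in App. G.

## 5. Discussion

When $c_{\min}>0$, we have $H_\varepsilon\le2(B_\star+\varepsilon)/c_{\min}$. BRACKET therefore attains the minimax rate of Chen et al. (2023) without using $c_{\min}$. The improvement on a given instance can be unbounded. For example, if any $m$ consecutive steps before the goal cost at least $1$, then $H_\varepsilon\le2m(B_\star+2)$, even when $c_{\min}=0$.

Our results also explain two negative results of Chen et al. (2023). Their unlearnable instance has $\varepsilon_\circ=1/2$, which matches the range $\varepsilon<1/2$ of their theorem. Their proof that one cannot adapt to the hitting time of $\pi^\star$ uses slow, nearly optimal actions, which is what the lingering time measures.

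For restricted optimality, Thm. 3(b) with $T=\theta D$ competes with the class $\Pi_\theta$ of Tarbouriech et al. (2021). It has the optimal rate found by Chen et al. (2023), but holds for all $T$ at once. Zurek and Chen (2025) prove oracle inequalities of this type for average-reward MDPs.

Instance-dependent guarantees for DMDPs were obtained by Zanette et al. (2019), Al Marjani and Proutiere (2021) and Khamaru et al. (2021). They rely on the known horizon.

Several of our tools come from earlier work. The Hellinger modulus of continuity is due to Donoho and Liu (1991). Equation (1) is a robust Bellman equation (Iyengar, 2005; Nilim and El Ghaoui, 2005). Lem. 4 uses the absorbing-state argument of Agarwal et al. (2020). Lem. 5 adapts the duality of Honda and Takemura (2010) and a bound of Cover and Ordentlich (1996). Thm. 4(b) is related to the hardness of minimax-regret planning (Xu and Mannor, 2009).

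Some gaps remain. Our lower bound does not match the logarithm in Thm. 2(a), including its dependence on $\delta$. Thm. 1 does not decide the boundary case $\varepsilon=\varepsilon_\circ$. Finally, although the ratio $SA$ is optimal, non-uniform sampling may reduce it on subclasses of instances.

## Appendix A. High-probability Event

The ball $\mathcal B_{r_n}(\widehat p_{s,a})$ need not contain $p_{s,a}$. It only has to behave correctly on a few fixed functions, which is why no support size enters the bounds.

**Lemma 5.** *Let $\widehat\mu$ be the empirical distribution of $n$ independent draws from $\mu$. Fix $F:\mathcal S'\to\mathbb R$ and $r>0$. Each of the two inequalities*
$$\mu F\ \le\ \max_{\mu'\in\mathcal B_r(\widehat\mu)}\mu'F\ \le\ \max_{\mu'\in\mathcal B_{8r}(\mu)}\mu'F$$
*fails with probability at most $(n+1)\exp(-nr)$.*

*Proof.* For $t<\max F$, let $Z=(\max F-F)/(\max F-t)\ge0$, so that $\mu'F\ge t$ if and only if $\mu'Z\le1$. Let $Y_x=1-x+xZ$ for $x\in[0,1]$. We claim that, for every distribution $m$,
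$$\max_{\mu':\,\mu'Z\le1}\big(1-d(m,\mu')\big)=\min_{x\in[0,1]}m(1/Y_x).\tag{3}$$

Cauchy–Schwarz gives $1-d(m,\mu')\le m(1/Y_x)\,\mu'Y_x$, which proves "$\le$".

Conversely, let $x$ be a minimizer and $f$ the minimum. Put $u=m(1/Y_x^2)$ and $w=m(Z/Y_x^2)$. Then $f=(1-x)u+xw$, and the derivative of the objective at $x$ is $u-w$. First-order optimality gives $u\le f$ and $w\le f$, whether $x$ is interior or an endpoint. Take $\mu'=m/(fY_x^2)$ on the support of $m$, and put any missing mass on a zero of $Z$. Then $\mu'Z\le1$ and $1-d(m,\mu')\ge f$. This proves (3).

*First inequality.* It is trivial if $\mu F=\max F$. Otherwise take $t=\mu F$, so that $\mu Z=1$. Let $E_k$ be the $k$-th elementary symmetric polynomial in the $n$ sampled values of $Z$. For every $x$,
$$\prod_{i=1}^nY_x(X_i)=\sum_{k=0}^nE_k\,x^k(1-x)^{n-k}\le\sum_{k=0}^nE_k\Big/\binom nk .$$
The right side has mean $n+1$. By Markov's inequality it is at most $\exp(nr)$, except with probability $(n+1)\exp(-nr)$. In that case the AM–GM inequality gives $\widehat\mu(1/Y_x)\ge\exp(-r)\ge1-r$ for all $x$. Now apply (3) with $m=\widehat\mu$.

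*Second inequality.* Let $t_0$ be its right side. We may assume $t_0<\max F$. Take $t\in(t_0,\max F)$. By (3), some $x$ has $\mu(1-1/Y_x)\ge8r$.

Let $G=1-1/Y_{x/2}\in[-1,1]$. Since $Y_{x/2}=(1+Y_x)/2$, on the support of $\mu$ we have
$$1-1/Y_x=\frac{2G}{1+G}\le2G-G^2.$$
Hence $\mu\exp(-G/2)\le1-\mu G/2+\mu(G^2)/4\le1-2r$. By Chernoff's bound, $\widehat\mu G>2r$ except with probability $\exp(-nr)$. In that case (3) shows that no $\mu'\in\mathcal B_r(\widehat\mu)$ has $\mu'F\ge t$. Letting $t\downarrow t_0$ completes the proof. ∎

**Proof of Lem. 4.** Fix a round $n$ and let $\eta=\varepsilon/n^3$. For a state $s$ and a number $u$, let $\overline v^{s,u}$ solve (1) with the equation at $s$ replaced by $v(s)=u$. This vector is independent of the samples drawn at $s$. By contraction it is $1$-Lipschitz in $u$, and $\overline v=\overline v^{s,\overline v(s)}$.

At each pair $(s,a)$ we apply Lem. 5 as follows:

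- the first inequality to $-V^\star$, and to $\overline v^{s,u}$ for each $u\in\eta\mathbb Z\cap[0,n]$;
- the second inequality to $W_n^+$ and $-W_n^-$.

The failure probability in round $n$ is at most $SA(n^4/\varepsilon+4)(n+1)\exp(-nr_n)\le2\delta/n$. The sum over rounds is at most $\delta$. Assume that no failure occurs.

(i) The operator in (2) does not increase $V^\star$ and does not decrease $W_n^-$. The operator in (1) does not increase $W_n^+$. The claims follow by monotone iteration.

(ii) Fix $s$, let $a=\pi_n(s)$, and choose a grid point $u$ within $\eta$ of $\overline v(s)$. Since $\|\overline v-\overline v^{s,u}\|\le\eta$, the maximum in (1) is at least $p_{s,a}\overline v-2\eta$. Also $\alpha_n\|\overline v\|\le\eta$ and $\nu_n=n\eta$. Therefore
$$\overline v(s)\ge c(s,a)+p_{s,a}\overline v+(n-3)\eta.\tag{4}$$
By (C2) in App. C, $\pi_n$ is proper and $V^{\pi_n}\le\overline v$.

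Finally, by (6) in App. C, the minimum in (2) may move mass $\min(1,r_n)$ to $g$. Thus $\|\underline v\|\le1/\min(1,r_n)\le n/2$. On stopping, $\|\overline v\|\le n/2+1\le n$, so the output is right. ∎

## Appendix B. Pessimistic and Optimistic Value Iteration

In the equations for $W_n^\pm$, take the optimizing distribution at each pair and mix it with the point mass $\delta_g$, with weight $\alpha_n\le r_n$. By (6), this gives models $q^{n,\pm}\in\mathcal P_{9r_n}$ in which every pair reaches $g$ with positive probability. The equations are then the Bellman equations of these models, with costs $c+\nu_n$ and $c$ respectively. Hence
$$W_n^-=V^\star_{q^{n,-}},\qquad W_n^+\le V^\pi_{q^{n,+}}+\nu_nT^\pi_{q^{n,+}}\quad\text{for every policy }\pi.\tag{5}$$

**Computation.** Each inner problem in (1) and (2) optimizes a linear function over an explicit convex set. Value iteration contracts at rate $1-\alpha_n$. The solutions and their action values can thus be computed to precision $\eta=\varepsilon/n^3$ in polynomial time.

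This precision suffices if the certificate is widened by $\eta$ on each side. The greedy step loses $2\eta$, which is less than the margin in (4). The width grows by at most $4\eta$, which is less than the margin in (8) below.

## Appendix C. Useful Results

Summing one-step inequalities along trajectories gives two standard facts.

- **(C1)** If $F(s)\le c(s,a)+q_{s,a}F$ at every pair and $q$ is admissible, then $F\le V_q^\star$.
- **(C2)** If $F\ge0$, $\lambda>0$ and $F(s)\ge c(s,\pi(s))+\lambda+q_{s,\pi(s)}F$ for all $s$, then $\pi$ is proper in $q$ and $V_q^\pi+\lambda T_q^\pi\le F$.

From the definition of $d$, for $t\in[0,1]$,
$$d\big(\mu,(1-t)\mu'+t\mu''\big)\le d(\mu,\mu')+t.\tag{6}$$

Let $d(\mu,\mu')\le r$, and let $\sigma$ be the standard deviation of $F\ge0$ under $\mu$. Then
$$|\mu'F-\mu F|\le2\sqrt{2r}\,\sigma+2r\|F\|.\tag{7}$$
To see this, write $\mu'-\mu=2\sqrt\mu\,h+h^2$ with $h=\sqrt{\mu'}-\sqrt\mu$, and note that $\sum h^2\le2r$. Multiply by $F-\mu F$, sum, and apply Cauchy–Schwarz.

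We also check that $\kappa\ge1$ when $\varepsilon<B_\star$. The set $\mathcal P_1$ contains all models, so $V_1^-(s)=\min_ac(s,a)$. If this is positive at some $s$, slow self-loops give $V_1^+(s)=\infty$. Otherwise $\|V_1^+-V_1^-\|\ge B_\star$.

**Proof of Lem. 2.** Since $q_{s,a}(g)>0$, the following equations are contractions:
$$U^+(s)=\min_a\{c(s,a)+(1-t)q_{s,a}U^+\}+t\max U^+,$$
$$U^-(s)=\min_a\{c(s,a)+(1-t)q_{s,a}U^-\}.$$
Let $u=\max U^+$, attained at $y$. Then $U^+$ and $U^-$ are the optimal values of the admissible models $(1-t)q+t\delta_y$ and $(1-t)q+t\delta_g$. Both models lie in $\mathcal P_r$ by (6). So $U^+$, $U^-$ and $V^\star$ all lie between $V_r^-$ and $V_r^+$. In particular, $u\ge B_\star-\varepsilon$, and $G=U^+-U^-$ satisfies $\|G\|\le\varepsilon$.

Let $\pi$ be greedy for $U^+$, and write $a=\pi(s)$. Subtracting the two equations gives
$$G(s)\ge(1-t)q_{s,a}G+tu\ge q_{s,a}G+t(B_\star-2\varepsilon)\ge q_{s,a}G+tB_\star/2.$$
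Summing along $\pi$ in $q$ yields $(tB_\star/2)\,T_q^\pi\le\varepsilon$.

Next, $q_{s,a}U^+\le u(1-q_{s,a}(g))$, so
$$U^+(s)\ge c(s,a)+q_{s,a}U^++tu\,q_{s,a}(g).$$
The terms $q_{s,a}(g)$ have expected sum $1$ along a trajectory. Hence $V_q^\pi\le U^+-tu\le V_r^+-\frac34tB_\star$. ∎

**Proof of Lem. 3.** Let $\beta=e/b^2$, so that $\beta b\le1/4$ and $r/\beta\le\lambda/20$. Fix $q\in\mathcal P_r$ and a pair, whose indices we omit. Let $\sigma^2$ be the variance of $F$ under $p$.

(a) Let $\psi(x)=x+\beta x(4b-x)$ and $\widetilde F=\psi(F)$. On $[0,2b]$ we have $1\le\psi'\le2$ and $x\le\psi(x)\le x+4e$. Since $p\widetilde F=\psi(pF)-\beta\sigma^2$, inequality (7) gives
$$q\widetilde F\le\psi(pF)-\beta\sigma^2+4\sqrt{2r}\,\sigma+8rb\le\psi(pF)+10r/\beta\le\psi(pF)+\lambda/2.$$
At the pair $(s,\pi(s))$, the bound $\psi'\ge1$ gives $\widetilde F(s)-\psi(pF)\ge c+\lambda$. The claim follows.

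(b) Let $\phi(x)=(x+\beta x^2)/(1+2\beta b)$. On $[0,b]$ we have $\frac12\le\phi'\le1$ and $\phi(x)\ge x-2e$. By (7),
$$q\phi(F)\ge\phi(pF)+\beta\sigma^2/2-2\sqrt{2r}\,\sigma-2rb\ge\phi(pF)-5r/\beta\ge\phi(pF)-\lambda/4.$$
If $F(s)>0$, then $z=F(s)-pF\le c-\lambda$, and so
$$\phi(F(s))-\phi(pF)\le\max(z,z/2)\le c-\lambda/2.$$
Thus $\phi(F(s))\le c+q\phi(F)$. This inequality is trivial when $F(s)=0$. By (C1), $V_q^\star\ge\phi(F)\ge F-2e$ for every admissible $q\in\mathcal P_r$. ∎

## Appendix D. Proof of Thm. 1

(a) Let $q=(1-t)p+t\delta_g$ with $t>0$. The operator $\mathcal L_q$ is a contraction and $\mathcal L_qV_\circ\le V_\circ$, so $V_q^\star\le V_\circ$. Each of the finitely many policies that are proper in $p$ has $V_q^\pi\to V^\pi\ge V^\star$ as $t\to0$. For small $t$, all of them are therefore wrong outputs in $q$.

The first $N$ calls under $p$ and $q$ can be coupled to agree with probability at least $1-Nt$. Under $p$, the algorithm thus returns a proper policy within $N$ calls with probability at most $\delta+Nt$. Let $t\to0$, and then $N\to\infty$. It returns an improper policy with probability at most $\delta$, so it stops with probability at most $2\delta$.

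(b) As $n\to\infty$, we have $q^{n,\pm}\to p$ and $\nu_n\to0$. The cost and time of the proper policy $\pi^\star$ are continuous in the model at $p$. Hence (5) gives $\limsup W_n^+\le V^\star$.

For each $k$, we have $W_n^-\ge\mathcal L^k_{q^{n,-}}0\to\mathcal L^k0$. Hence $\liminf W_n^-\ge V_\circ$. So $W_n^+-W_n^-\le\varepsilon$ at some deterministic $n$, and Lem. 4(i) shows that BRACKET stops by that round.

For the formula, let $\pi_\circ$ be greedy for $V_\circ$. Its total cost is at most $V_\circ<\infty$. Its recurrent classes are therefore cost-free, and $V_\circ$ vanishes on them. Follow $\pi_\circ$ until $V_\circ(s_t)=0$, and then follow $\pi^\star$. This strategy shows that $V^\star\le V_\circ+\max\{V^\star(s):V_\circ(s)=0\}$. The reverse inequality for $\varepsilon_\circ$ is immediate. ∎

## Appendix E. Proof of Thm. 2

(a) Assume $\kappa<\infty$. The first round with $r:=10r_n<1/\kappa$ has $n=O(\kappa\log(SA\kappa/(\varepsilon\delta)))$. In this round $\|V_r^+-V_r^-\|\le\varepsilon$.

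Apply Lem. 2 to $q^{n,+}$ with $t=r_n\ge1/n$. By (5) and $B_\star\ge4\varepsilon$,
$$W_n^+\le V_r^+-3r_n\varepsilon+\frac{\nu_n}{2r_n}\le V_r^+-\frac{2\varepsilon}n.\tag{8}$$
Also $W_n^-\ge V_r^-$ by (5). On the event of Lem. 4 we get $0\le\overline v-\underline v\le\varepsilon$, so the algorithm stops.

(b) Let $r>1/\kappa$. There are a state $s$ and admissible models $q^+,q^-\in\mathcal P_r$ with
$$V^\star_{q^+}(s)-V^\star_{q^-}(s)>\varepsilon.$$
Suppose $N=N(\mathfrak A,M)$ is finite, and truncate the algorithm after $N$ calls.

For any $q\in\mathcal P_r$, the laws of the truncated run under $p$ and $q$ are within $\sqrt{Nr}$ in total variation. Indeed, for $r\le1$, induction on the calls shows that their Hellinger affinity $\rho$ is at least $(1-r)^{N/2}$, and total variation is at most $\sqrt{1-\rho^2}$. For $r>1$ the bound is trivial.

Every certificate is wrong in $q^+$ or in $q^-$. Therefore
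$$1-\delta\le2\big(\delta+\sqrt{Nr}\big).\tag{9}$$
This gives $Nr\ge0.35^2>1/9$. Let $r\downarrow1/\kappa$.

(c) Take an admissible model of $M'$. At each state, keep only the copies with the index used by its optimal policy. This gives an admissible model of $M$ with the same optimal value. Conversely, any model of $M$ can be duplicated. So $V_r^\pm$ and $\kappa$ are unchanged.

Take $q^\pm$ and $s$ as in (b). Draw independent uniform indices $J_x\in\{1,\dots,2S\}$ for $x\in\mathcal S$. Let the model $q^J$ use $q^-$ on the copies with index $J_x$ at each state $x$, and $q^+$ on all other copies. It is admissible, and $V^\star_{q^J}\le V^\star_{q^-}$.

A policy that avoids all the selected copies behaves as in $q^+$. It is therefore improper or more than $\varepsilon$ suboptimal at $s$. Any fixed policy avoids them with probability at least $1/2$. Averaging over $J$ gives $(1-\delta)/2\le\delta+\sqrt{Nr}$, which is (9). ∎

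## Appendix F. Proof of Thm. 3

**Lower bound in (a).** Assume $\kappa<\infty$ and let $0<r<1/\kappa$. Apply Lem. 2 with $t=r/2$ to $q=(1-\alpha)p+\alpha\delta_g$, and let $\alpha\downarrow0$. One policy $\pi$ occurs along a subsequence. By monotone convergence, it has $T^\pi\le4\varepsilon/(rB_\star)\le1/r$ and $V^\pi\le V_r^+\le V^\star+\varepsilon$. So $T_{2\varepsilon}\le1/r$.

Now let $U$ be the optimal value of $(1-r)p+r\delta_g\in\mathcal P_r$. Then $U\ge V^\star-\varepsilon$, and $U(s)\le c(s,a)+(1-r)p_{s,a}U$ at every pair. Summing along any $\pi\in\Pi_{2\varepsilon}(s)$ gives
$$r\,\mathbb E^\pi_s\sum_{t\ge1}U(s_t)\le V^\pi(s)-U(s)\le3\varepsilon.$$
We have $U\ge0$ everywhere, and $U>\varepsilon$ wherever $V^\star>2\varepsilon$. Hence $L_{2\varepsilon}\le1+3/r\le4/r$. Let $r\uparrow1/\kappa$.

**Upper bound in (a).** Let $e=\varepsilon/10$ and assume $H_e<\infty$. Put $b=B_\star$, $\lambda=e/H_e$ and $r=\lambda e/(20b^2)$.

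Let $F$ be the optimal value for the costs $c+\lambda$. By Lem. 1,
$$F\le V^\star+e+\lambda T_e\le V^\star+2e\le2b.$$
Lem. 3(a) and (C2) then give $V_r^+\le V^\star+6e$.

For the other side, define $U$ by an infimum over strategies,
$$U(s)=\inf_\pi\{V^\pi(s)-\lambda K^\pi(s)\},\qquad K^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\mathbf 1\{V^\star(s_t)>e\}.$$
Suppose $\Delta=V^\pi(s)-V^\star(s)>e$. Playing $\pi$ with probability $e/\Delta$, and $\pi^\star$ otherwise, gives a strategy in $\Pi_e(s)$. Hence $K^\pi(s)\le L_e\max(1,\Delta/e)$ for every strategy, and so $V^\star-e\le U\le V^\star$.

Prefixing an action to a strategy shows that
$$U(s)\le c(s,a)-\lambda\mathbf 1\{V^\star(s)>e\}+p_{s,a}U.$$
If $U(s)>e$, then $V^\star(s)>e$. Thus $(U-e)_+$ satisfies the hypothesis of Lem. 3(b), and $V_r^-\ge V^\star-4e$.

It follows that $\|V_r^+-V_r^-\|\le10e=\varepsilon$. Therefore $\kappa\le1/r=2000\,H_eB_\star^2/\varepsilon^2$.

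**Part (b).** Put $e=\varepsilon/5$, $b=\|V_T\|$ and $\lambda=e/T$. The optimal value $F$ for the costs $c+\lambda$ satisfies $F\le V_T+e\le2b$. The condition on $r_n$ says that $8r_n\le\lambda e/(20b^2)$. It also implies $n\ge4000T$, so $\nu_n\le\lambda/2$.

The operator defining $W_n^+$ therefore does not increase the function $\widetilde F$ of Lem. 3(a). Hence
$$\overline v\le W_n^+\le\widetilde F\le V_T+\varepsilon.$$
Since $\|\overline v\|\le T+1\le n$, Lem. 4(ii) applies. ∎

## Appendix G. Proof of Thm. 4

**Part (a).** Arrange $S-1$ states in a ring. Action 1 moves along the ring for free, and action 2 reaches $g$ at cost $1$. The other $J=(S-1)(A-2)$ pairs are free self-loops. In the remaining state $b$, every action reaches $g$ at cost $1$. This instance $M_0$ has $\varepsilon_\circ=1$.

Let $T=S^2$. In the instance $M_j$, loop $j$ instead exits to $g$ with probability $1/T$. Each $M_j$ has $B_\star=1$.

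By Thm. 1(a), $\mathfrak A$ stops on $M_0$ with probability at most $0.2$. Among its first $N$ calls on $M_0$, some loop $j$ receives at most $N/J$ in expectation. By coupling, it stops on $M_j$ within $N$ calls with probability at most $0.2+N/(JT)$. Hence $N(\mathfrak A,M_j)=\Omega(JT)$ for some $j$.

Let $\pi$ walk to loop $j$ and wait there. The algorithm $\mathfrak A'$ draws $CT$ samples from loop $j$, and $CS$ samples from each other pair used by $\pi$. This is $O(T)$ calls. It stops only if all observed transitions are possible in $M_j$ and the exit frequency is at least $3/(4T)$. It then returns $\pi$, $\underline v=\mathbf 1_{\{b\}}$ and $\overline v=\underline v+1/4$.

For a large absolute constant $C$, it stops on $M_j$ with probability at least $0.9$. It stops with probability at most $0.1$ in any model that violates one of these conditions:

- loop $j$ exits to $g$ with probability at least $1/(2T)$;
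- loop $j$ leaves its support in $M_j$ with probability at most $1/(200T)$;
- every other pair used by $\pi$ leaves its support with probability at most $1/(100S)$.

If all three hold, then $\pi$ reaches $g$ from any ring state without such a deviation with probability at least $0.98$. It is then proper, with value at most $1.02$ at $b$ and at most $0.03$ elsewhere. So $\mathfrak A'$ is certifying.

**Part (b).** We reduce from Max-Cut. Take a graph with $k/2$ edges and no isolated vertex, where $k$ is large. Take an integer $1\le K\le k/2$. Set
$$\eta=k^{-3},\qquad\zeta=k^{-5},\qquad\varepsilon=\tfrac\eta2\big(K-\tfrac12\big).$$
The instance has three kinds of states.

- A state $b$ reaches $g$ at cost $1/2$.
- Each vertex $i$ has a free chain $x_{i,1},\dots,x_{i,k}$ ending at $g$. Each step advances or returns to $x_{i,1}$, with equal probability.
- There are stages $v_1,\dots,v_k$, two for each edge, and $v_{k+1}=g$. A stage $v_l$ for the edge $\{i,j\}$ has free actions $i$ and $j$. Action $i$ leads to $x_{i,1}$ with probability $\eta$, and to $v_{l+1}$ otherwise.

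At $b$ and in the chains, the second action reaches $g$ at cost $1$.

*Suppose every cut has size at most $K-1$.* Let $\pi$ choose opposite endpoints at the two stages of each edge, and the first action elsewhere. Let $q$ be any model within total variation $\zeta$ of $p$ at every pair. Then $\pi$ is proper in $q$, and $V_q^\star\le1/(2(1-\zeta))<1$. Hence the cost-$1$ actions are never optimal, and $\pi$ has zero Bellman residual outside the stages.

Write $z_i=V_q^\star(x_{i,1})$. Choosing $i$ over $j$ has Bellman residual at most $\eta(z_i-z_j)_++2\zeta$. Each stage is visited at most $1/(1-k(\eta+\zeta))$ times in expectation. Integrating over the threshold cuts of $z$ gives
$$\sum_{\{i,j\}}|z_i-z_j|\le(K-1)\max_iz_i,$$
where the sum is over edges. Therefore
$$\|V_q^\pi-V_q^\star\|\le\tfrac\eta2\big(K-1+O(1/k)\big)\le\varepsilon.$$
An algorithm can estimate all distributions to within $\zeta/2$, and return $\pi$ if the estimates are within $\zeta/2$ of $p$. This algorithm is sound and uses $\mathrm{poly}(k)$ calls.

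*Suppose some cut $(U,U^c)$ has size at least $K$.* Let $t=2^{-k/2}$. Define $q^U$ by mixing the first action at each $x_{i,1}$, $i\in U$, with a jump to $b$ of probability $t$. The optimal value at $x_{i,1}$ is then at least $(1-t)/2$ for $i\in U$, and it is $0$ for $i\notin U$. Define $q^{U^c}$ in the same way.

At least $2K$ stages belong to cut edges. At each of them, any choice has Bellman residual at least $\eta(1-t)/2$ in one of the two models. So in one of the two models, any given policy is suboptimal at $v_1$ by at least
$$(1-k\eta)\,K\eta(1-t)/2>\varepsilon.$$
By coupling, a sound algorithm stops under $p$ within $N$ calls with probability at most $2(\delta+Nt)$.

Now simulate the hypothesized algorithm under $p$ for a suitable polynomial number of calls. It stops with probability at least $0.9$ in the first case, and at most $0.2+o(1)$ in the second. This decides Max-Cut in randomized polynomial time. ∎
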